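\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{property}{Property}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{The Optimal Rate of the Central Limit Theorem\\ in Symmetric KL-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
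We study the symmetric KL-divergence $d(W_n,G)$ between a normalized sum of independent, not necessarily identically distributed, random variables and the standard Gaussian law. Suppose that the fourth moments are uniformly bounded, that a fixed proportion of the summands have entropy bounded below, and that one summand has a density with a Gaussian lower bound. We prove that $d(W_n,G)=\frac16(\E W_n^3)^2+O\big(\frac1{n\ln n}\big)$, so the rate is $O(1/n)$. Under stronger hypotheses, Yao and Liu obtained $O(\ln n/\sqrt n)$, and $O(1/n)$ for sub-Gaussian summands. When the lower bound is only doubly exponential, we find the order of the number of summands that must satisfy it. We also prove the Berry--Esseen bound $d(W_n,G)\le C(D)L_4$, where $L_4$ is the Lyapunov ratio. It holds for all $n$ and arbitrary variances, provided every summand is within symmetric KL-divergence $D$ of the Gaussian law with the same mean and variance.
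\end{abstract}

\section{Introduction}

Throughout, $X_1,\dots,X_n$ are independent random variables with mean zero and finite, positive variances, and
\begin{equation}
B_n=\sum_{i=1}^n\V(X_i),\qquad \xi_i=\frac{X_i}{\sqrt{B_n}},\qquad W_n=\sum_{i=1}^n\xi_i .
\end{equation}
The central limit theorem (CLT) gives conditions under which $W_n$ is close in distribution to a standard Gaussian variable $G$. When $W_n$ has a density, one can ask for closeness in the stronger distances of information theory, and for its speed. Here we study this question for the symmetric KL-divergence.

\subsection{Entropic Central Limit Theorem}

\begin{definition}
For random variables $X,Y$ with densities $p_X,p_Y$, the KL-divergence and the entropy are
\[
\KL(X\|Y)=\int_\R p_X\ln\frac{p_X}{p_Y},\qquad h(X)=-\int_\R p_X\ln p_X .
\]
If $G_X$ is Gaussian with the mean and variance of $X$, we write $D(X)=\KL(X\|G_X)=h(G_X)-h(X)$.
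\end{definition}

The entropic approach to the CLT starts with Linnik \cite{Lin}. For i.i.d.\ summands, Barron \cite{Bar} proved that $D(W_n)\to0$ as soon as $D(W_n)$ is finite for some $n$. The rate $O(1/n)$ was obtained under a Poincar\'e inequality in \cite{ABBN,JB}. Bobkov, Chistyakov and G\"otze \cite{BCG13} then showed, for i.i.d.\ summands with variance one, finite entropy and finite fourth moment, that
\begin{equation}\label{bcg}
D(W_n)=\frac{(\E X_1^3)^2}{12n}+o\Big(\frac1{n\ln n}\Big).
\end{equation}
They also treated general summands, in terms of the Lyapunov ratios $L_s=\sum_i\E|\xi_i|^s$.

\begin{lemma}[\cite{BCG14}, Theorem 1.2]\label{lem:BCG}
If $D(X_i)\le D$ for every $i$, then $D(W_n)\le CL_4$, where $C$ depends only on $D$.
\end{lemma}

For stronger R\'enyi divergences from $W_n$ to $G$, see the survey \cite{BG}.

\subsection{Symmetric KL-divergence}

\begin{definition}
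The symmetric KL-divergence, or Jeffreys divergence, is
\[
d(X,Y)=\KL(X\|Y)+\KL(Y\|X).
\]
\end{definition}

The results above do not control $\KL(G\|W_n)$. This term requires lower bounds for the density of $W_n$ on the whole line, and it is infinite, for example, when the summands are bounded.

The closest earlier work that we know is that of Yao and Liu \cite{YL}, who also describe applications of $d$. They assume that the moments of order $4+\delta_0$ and the Fisher informations $J(X_i)$ are uniformly bounded, and that a fixed proportion, larger than $1/4$, of the summands have densities
\begin{equation}\label{gausslow}
\rho_i(x)\ge l_1e^{-l_2x^2/2},\qquad x\in\R .
\end{equation}
Using Stein's method, they prove in their Theorem 1.1 that $d(W_n,G)=O(\ln n/\sqrt n)$. Their Section 4 gives $O(1/\sqrt n)$ under extra conditions, and $O(1/n)$ if $\sup_i\E e^{\gamma X_i^2}<\infty$ for some $\gamma>0$.

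We work under the following weaker assumption.

\begin{assumption}\label{ass1}
For constants $M\ge1$, $\beta\in(0,2]$ and an integer $m\ge1$:
\begin{enumerate}
\item[(i)] $\E X_i^4\le M$ for every $i$;
\item[(ii)] at least $n/M$ of the $X_i$ have a density and satisfy $h(X_i)\ge-M$;
\item[(iii)] at least $m$ of the $X_i$ satisfy
\[
\P(|X_i-y|\le M)\ge\exp\big(-Me^{M|y|^\beta}\big)\qquad\text{for all }y\in\R .
\]
\end{enumerate}
\end{assumption}

Our main result is the following.

\begin{theorem}\label{thm1}
There are constants $C_*,C,n_0$, depending only on $M$ and $\beta$, with the following property. If $n\ge n_0$ and Assumption \ref{ass1} holds with $m\ge C_*n^{1-1/\beta}$, then
\begin{equation}\label{main1}
\bigg|\,d(W_n,G)-\frac{\big(\sum_{i=1}^n\E X_i^3\big)^2}{6B_n^3}\bigg|\le\frac{C}{n\ln n},
\qquad\text{and}\qquad d(W_n,G)\le\frac Cn .
\end{equation}
For $\beta<1$ it is enough that $m=1$.
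\end{theorem}

The hypotheses of \cite{YL} imply those of Theorem \ref{thm1}. Indeed, (i) is immediate, and (ii) follows from Stam's inequality $h(X)\ge\frac12\ln(2\pi e/J(X))$ \cite{Stam}. A single summand satisfying \eqref{gausslow} gives (iii) with $\beta=1/2$, $m=1$ and a suitable $M$. So the rate $1/n$ needs no moment beyond the fourth and no Fisher information, and \eqref{gausslow} is needed for one index only.

Section \ref{sec4} shows that the rate, the order of the remainder and the moment order four are optimal. It also shows that $n^{1-1/\beta}$ is the right order for $m$ when $1\le\beta\le2$, and that the theorem fails for $\beta>2$.

Our second result extends Lemma \ref{lem:BCG} to the symmetric divergence. It puts no restriction on $n$ or on the variances. Define
\begin{equation}
\lambda=\sum_{i=1}^n\E\min(\xi_i^2,\xi_i^4).
\end{equation}
Then $\lambda\le L_s$ for $2\le s\le4$, and Lindeberg's condition implies $\lambda\to0$.

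\begin{theorem}\label{thm2}
If $d(X_i,G_{X_i})\le D$ for every $i$, then
\[
d(W_n,G)\le C\lambda\le CL_4,
\]
where $C$ depends only on $D$.
\end{theorem}

Behind both theorems is a two-sided estimate that needs only second moments. Put $\sigma_i^2=\E\xi_i^2$, $Y_i=\xi_i/\sigma_i$, $x^+=\max(x,0)$, and
\begin{equation}
\ell=\ln\frac1\lambda,\qquad
\kappa=\sum_{i=1}^n\E[\xi_i^3;|\xi_i|\le1],\qquad
R(\alpha)=\sum_{i=1}^n\E\Big(\frac{\alpha\xi_i^2}{2}-\ell\Big)^+ .
\end{equation}

\begin{assumption}\label{ass2}
For a constant $K\ge1$:
\begin{enumerate}
\item[(a)] there is a set $A$ of indices with $\sum_{i\in A}\sigma_i^2\ge1/K$ and $D(X_i)\le K$ for $i\in A$;
\item[(b)] there is a set $A'$ of indices with $\sum_{i\in A'}\sigma_i^2\ge1/K$ and
\[
\P(|Y_i-y|\le K)\ge\exp\big(-Ke^{Ky^2}\big)\qquad\text{for all }y\in\R,\ i\in A'.
\]
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm3}
Let Assumption \ref{ass2} hold and let $0<\eta\le1$. There is $\lambda_0=\lambda_0(K,\eta)>0$ such that, if $\lambda\le\lambda_0$,
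\begin{equation}\label{main3}
R(1-\eta)-\lambda^{1+\eta^2/200}\ \le\ d(W_n,G)-\frac{\kappa^2}6\ \le\ R(1+\eta)+\lambda^{1+\eta^2/200}.
\end{equation}
\end{theorem}

In particular, Lindeberg's condition gives $d(W_n,G)\to0$ whenever Assumption \ref{ass2} holds with a fixed $K$; see \eqref{2lambda}. We make no attempt to compute the constants in these theorems.

\medskip
\noindent\textbf{Paper outline:} Section \ref{sec2} states a lower bound for the density of $W_n$ and proves a local limit theorem with relative error. Section \ref{sec3} contains the proofs of the three theorems, and Section \ref{sec4} discusses optimality. Appendix \ref{app} derives the density lower bound from our assumptions.

\section{Basic Ideas}\label{sec2}

\subsection{Notation and Elementary Inequalities}

We write $W=W_n$, $W^{(i)}=W-\xi_i$ and $\sigma_*=\max_i\sigma_i$. The densities of $W$ and $G$ are $p$ and $\phi$. The \emph{density of $U$ on an event $\cE$} is the density of the measure $\P(\{U\in\cdot\}\cap\cE)$. We put
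\[
\cN=\{\max_i|\xi_i|\le1\},\qquad \cN_i=\{\max_{k\ne i}|\xi_k|\le1\}.
\]
The positive constants $c,C$, and those in $O(\cdot)$, depend only on the fixed parameters of the statement being proved. ``Small'' means below a threshold depending on the same parameters.

Splitting the moments at $|\xi_i|=1$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{basic}
\kappa^2\le\lambda,\qquad
\sigma_*^4\le\sum_i\sigma_i^4\le2\lambda,\qquad
\sum_i\P(|\xi_i|>1)\le\sum_i\E[\xi_i^2;|\xi_i|>1]\le\lambda .
\end{equation}

We use two standard consequences of the data processing inequality. For probability measures $P,Q$ and an event $E$,
\begin{equation}\label{event}
Q(E)\ln\frac1{P(E)}\le\KL(Q\|P)+\ln2 .
\end{equation}
For independent $Z_1,\dots,Z_k$ and $\sum a_i^2=1$,
\begin{equation}\label{dp}
\KL\Big(G\,\Big\|\sum_ia_iZ_i\Big)\le\sum_i\KL(G\|Z_i).
\end{equation}

\subsection{A Lower Bound for the Density of $W_n$}

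Assumptions \ref{ass1}(iii) and \ref{ass2}(b) enter the proof of \eqref{main1} and \eqref{main3} only through the next property. The idea of isolating a doubly exponential lower bound comes from \cite[Property 2.1]{YL}. There the exponent carries a factor that is a power of $n$; here it does not.

\begin{property}\label{prop}
For almost every $x\in\R$, \ $p(x)\ge\exp\big(-Ke^{x^2/4}\big)$.
\end{property}

The following two propositions are proved in Appendix \ref{app}.

\begin{proposition}\label{propA}
Let Assumption \ref{ass2} hold. There are $\bar\sigma\in(0,1)$ and $C_1\ge1$, depending only on $K$, such that:
\begin{enumerate}
\item[(1)] if $\sigma_*\le\bar\sigma$, then Property \ref{prop} holds with $C_1$ in place of $K$;
\item[(2)] if $A'=\{1,\dots,n\}$, then, whatever the value of $\sigma_*$,
\[
\P(|W-y|\le C_1)\ge\exp\big(-C_1e^{C_1y^2}\big)\qquad\text{for all }y\in\R .
\]
\end{enumerate}
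\end{proposition}

\begin{proposition}\label{propB}
There are $C_*,n_0,K$, depending only on $M$ and $\beta$, with the following property. If $n\ge n_0$ and Assumption \ref{ass1} holds with $m\ge C_*n^{1-1/\beta}$, then $B_n\ge n/K$, and Assumption \ref{ass2}(a) and Property \ref{prop} hold.
\end{proposition}

\subsection{Smoothing by Entropy}

Bounded entropy does not make $p$ bounded, so we first remove an event of very small probability. The next lemma adapts the density decomposition of \cite{BCG13,BCG14} so that it allows exponential tilting.

\begin{lemma}\label{smooth}
Let Assumption \ref{ass2}(a) hold and let $\sigma_*$ be small. Let $U=\sum_{i\in I_0}\xi_i$, where $\sum_{i\in A\cap I_0}\sigma_i^2\ge1/(2K)$. There is an event $\cG$ such that the density $b$ of $U$ on $\cG^c$ satisfies
\begin{equation}\label{bad}
\int b\,(1+\ln^+b)\le Ce^{-c/\sigma_*^2}.
\end{equation}
Moreover, let $\cE$ be $\cN$, $\cN^c$ or the whole space, let $|\theta|\le1/\sigma_*$, and suppose that $\E[e^{\theta U};\cE]<\infty$. Then for all $\tau\ge0$,
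\begin{equation}\label{fourier}
\int_{|t|\ge\tau}\big|\E[e^{(\theta+\ii t)U};\cG\cap\cE]\big|\,dt
\le C\big(e^{-c\tau^2}+e^{-c/\sigma_*^2}\big)\,\E[e^{\theta U};\cE].
\end{equation}
\end{lemma}

\begin{proof}
For $i\in A$ let $\rho_i$ be the density of $Y_i$. Since $\phi\le1$ and $\int\rho_i\ln^+(\phi/\rho_i)\le1$, we have $\int\rho_i\ln^+\rho_i\le K+1$. By Markov's inequality, the set
\[
E_i=\{y:|y|\le2,\ \rho_i(y)\le e^{4K+4}\}
\]
satisfies $\P(Y_i\in E_i)\ge1/2$. Let $j$ maximize $\sigma_j$ over $A\cap I_0$, and define
\[
I=\{i\in A\cap I_0:\ i\ne j,\ Y_i\in E_i\},\qquad v=\sum_{i\in I}\sigma_i^2,\qquad \cG=\{v\ge1/(16K)\}.
\]
For small $\sigma_*$ we have $\E v\ge1/(8K)$. Also $\sum_{i\in A\cap I_0}\sigma_i^4\le\sigma_j^2$. Hoeffding's inequality therefore gives $\P(\cG^c)\le e^{-c/\sigma_j^2}$.

The event $\cG$ is independent of $\xi_j$. Hence $b$ is the convolution of the density of $\xi_j$ with a measure of mass $\P(\cG^c)$. Jensen's inequality, for the convex function $u\ln^+u$, yields
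\[
\int b\ln^+b\le\P(\cG^c)\big(K+1+\ln(1/\sigma_j)\big).
\]
This proves \eqref{bad}.

Let $\cF$ be generated by $I$ and $(\xi_i)_{i\notin I}$. For $i\in I$ we have $|\xi_i|\le2\sigma_*\le1$, so $\cG$ and $\cE$ belong to $\cF$. Given $\cF$, the $Y_i$ with $i\in I$ are independent and are conditioned to lie in $E_i$. Thus
\[
\big|\E[e^{(\theta+\ii t)U}\mid\cF]\big|=\E[e^{\theta U}\mid\cF]\prod_{i\in I}|f_i(\sigma_it)|,
\]
where $f_i$ is the characteristic function of the density proportional to $e^{\theta\sigma_iy}\rho_i(y)1_{E_i}(y)$. This density is supported in $[-2,2]$ and bounded by $\bar\rho=2e^{4K+8}$. Consequently
\begin{equation}\label{cf}
\int|f_i|^2\le2\pi\bar\rho,\qquad |f_i(u)|\le e^{-c\min(u^2,1)}.
\end{equation}
The first bound follows from Plancherel's identity. The second is of a type due to Statulevi\v{c}ius (see \cite[Section 6]{BCG14}), and has a short proof. For some $\varphi$, the quantity $1-|f_i(u)|$ is the mean of $1-\cos(uy-\varphi)$ under the density. For $\epsilon\le1$, the set of $y\in[-2,2]$ with $uy-\varphi$ within $\epsilon$ of $2\pi\mathbb Z$ has length at most $6\epsilon/\min(|u|,1)$. With $\epsilon=\min(|u|,1)/(12\bar\rho)$ this set has mass at most $1/2$. So $1-|f_i(u)|\ge(1-\cos\epsilon)/2$.

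On $\cG$, apply H\"older's inequality with the exponents $k_i=v/\sigma_i^2$, which are at least $4$ when $\sigma_*$ is small. Splitting at $|t|=1/\sigma_i$ and using \eqref{cf}, we get
\begin{align*}
\int_{|t|\ge\tau}\prod_{i\in I}|f_i(\sigma_it)|\,dt
&\le\max_{i\in I}\int_{|t|\ge\tau}|f_i(\sigma_it)|^{k_i}dt\\
&\le\int_{|t|\ge\tau}e^{-cvt^2}dt+\max_{i\in I}\frac{2\pi\bar\rho}{\sigma_i}e^{-c(k_i-2)}
\le C\big(e^{-c\tau^2}+e^{-c/\sigma_*^2}\big).
\end{align*}
Taking expectations gives \eqref{fourier}.
\end{proof}

By \eqref{fourier} with $\tau=0$, Fourier inversion applies. The density $u$ of $U$ on $\cG\cap\cE$ is continuous, and with $z=\theta+\ii t$,
\begin{equation}\label{inv}
u(x)=\frac1{2\pi}\int_\R e^{-zx}\,\E[e^{zU};\cG\cap\cE]\,dt\le Ce^{-\theta x}\,\E[e^{\theta U};\cE].
\end{equation}

\subsection{Local Limit Theorem}

On the event $\cN$ all exponential moments are finite, so the saddle point method of Richter \cite{Ric} is available. It gives a relative error even where $\phi$ is much smaller than $\lambda$.

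Take $U=W$ in Lemma \ref{smooth}. Let $q,r,b$ be the densities of $W$ on $\cG\cap\cN$, $\cG\cap\cN^c$ and $\cG^c$, so that $p=q+r+b$. Put $T=3\sqrt\ell$ and $H_3(x)=x^3-3x$.

\begin{lemma}\label{llt}
Let Assumption \ref{ass2}(a) hold and let $\lambda$ be small. Then
\begin{gather}
q(x)=\phi(x)\Big(1+\frac\kappa6H_3(x)+O(\lambda^{5/6})\Big)\qquad\text{uniformly for }|x|\le T,\label{llt1}\\
q(x)1_{|x|>T}+r(x)\le C\lambda,\qquad \int b\,(1+\ln^+b)\le\lambda^3 .\label{llt2}
\end{gather}
Furthermore, for $2\le t\le T$ and every $i$,
\begin{equation}\label{llt3}
\begin{aligned}
\E[W^2;|W|>t,\ \cN]&\le Ct^2e^{-t^2/2},\\
\E[(W^{(i)})^2;|W^{(i)}|>t]&\le Ct^2e^{-t^2/2}+2\lambda .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{basic}, $e^{-c/\sigma_*^2}$ is smaller than any fixed power of $\lambda$, and $T\le1/\sigma_*$. In particular, the second bound in \eqref{llt2} follows from \eqref{bad}.

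Put $\Psi_i(z)=\E[e^{z\xi_i};|\xi_i|\le1]$ and $\Psi(z)=\prod_i\Psi_i(z)=\E[e^{zW};\cN]$. Let $z=\theta+\ii t$ with $|\theta|\le2T$ and $|t|\le\ell$. Then $\omega:=(1+|z|)^4e^{|\theta|}\le\lambda^{-1/12}$. For every real $y$,
\[
\Big|e^{zy}1_{|y|\le1}-1-zy-\frac{z^2y^2}2-\frac{z^3y^3}61_{|y|\le1}\Big|\le\omega\min(y^2,y^4).
\]
Set $y=\xi_i$ and take expectations. This gives $|\Psi_i(z)-1|\le3\omega\sigma_i^2\le1/2$ and
\[
\sum_i(\Psi_i(z)-1)=\frac{z^2}2+\frac{\kappa z^3}6+O(\omega\lambda).
\]
By \eqref{basic}, both $\sum_i|\Psi_i(z)-1|^2$ and $|\kappa z^3|^2$ are $O(\omega^2\lambda)$. Taking logarithms, summing and exponentiating, we obtain
\begin{equation}\label{mgf}
\Psi(z)=e^{z^2/2}\Big(1+\frac{\kappa z^3}6+O(\lambda^{5/6})\Big).
\end{equation}
In particular, $\Psi(\theta)\le2e^{\theta^2/2}$ for real $|\theta|\le2T$.

For $|x|\le T$, use the identity in \eqref{inv} with $\cE=\cN$ and $\theta=x$. By \eqref{fourier}, the range $|t|>\ell$ contributes at most
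\[
Ce^{-x^2}\Psi(x)\big(e^{-c\ell^2}+e^{-c/\sigma_*^2}\big)=O(\lambda\phi(x)).
\]
On the range $|t|\le\ell$, replace $\cG\cap\cN$ by $\cN$. By the Cauchy--Schwarz inequality, the error is at most
\[
\ell e^{-x^2}\big(\P(\cG^c)\Psi(2x)\big)^{1/2}\le2\ell\,\P(\cG^c)^{1/2}=O(\lambda\phi(x)),
\]
because $\phi(x)\ge c\lambda^{9/2}$. Since $z^2/2-zx=-(x^2+t^2)/2$, what remains is
\[
\phi(x)\int_{|t|\le\ell}\phi(t)\Big(1+\frac\kappa6(x+\ii t)^3+O(\lambda^{5/6})\Big)dt .
\]
Now \eqref{llt1} follows from $\int_\R(x+\ii t)^3\phi(t)\,dt=H_3(x)$.

For $|x|>T$, the inequality in \eqref{inv} with $\theta=T\operatorname{sgn}x$ gives $q(x)\le Ce^{-T^2/2}\le C\lambda$. With $\theta=0$ and $\cE=\cN^c$ it gives $r(x)\le C\P(\cN^c)\le C\lambda$. This completes \eqref{llt2}.

For $t\ge2$ we have $x^21_{|x|>t}\le t^2e^{-t^2}(e^{tx}+e^{-tx})$, so \eqref{mgf} gives the first bound in \eqref{llt3}. The same argument applies to $W^{(i)}$ on $\cN_i$, since $\Psi_i(\pm t)\ge1/2$. Finally, by independence and \eqref{basic},
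\[
\E[(W^{(i)})^2;\cN_i^c]\le\sum_{k\ne i}\big(\E[\xi_k^2;|\xi_k|>1]+\P(|\xi_k|>1)\big)\le2\lambda .\qedhere
\]
\end{proof}

\section{The Proofs of Theorems \ref{thm1}--\ref{thm3}}\label{sec3}

The first three subsections prove the following statement.

\begin{proposition}\label{key}
Let Assumption \ref{ass2}(a) and Property \ref{prop} hold, and let $0<\eta\le1$. Then \eqref{main3} holds once $\lambda$ is small, depending on $K$ and $\eta$.
\end{proposition}

Put $\delta=\eta/8$ and $T_0=\sqrt{2\ell}$. Define
\[
F(a,\phi)=(a-\phi)\ln\frac a\phi,\qquad \psi(u)=\ln u+1-\frac1u .
\]
Then $d(W,G)=\int F(p,\phi)$. The function $F$ is nonnegative and convex in $a$, with derivative $\psi(a/\phi)$.

\subsection{The Main Term}

For $|x|\le T$ write $q=\phi(1+u)$. By \eqref{llt1} and \eqref{basic},
\begin{equation}\label{usmall}
u=\frac\kappa6H_3+O(\lambda^{5/6}),\qquad |u|\le\lambda^{2/5}.
\end{equation}
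Hence $F(q,\phi)=\phi\big(\kappa^2H_3^2/36+O(\lambda^{6/5})\big)$. We have $\int H_3^2\phi=6$ and $\int_{|x|>T_0}H_3^2\phi=O(\lambda\ell^3)$. Therefore
\begin{equation}\label{mainterm}
\int_{|x|\le T'}F(q,\phi)=\frac{\kappa^2}6+O(\lambda^{6/5})\qquad\text{for }T'\in\{T_0,T\}.
\end{equation}

\subsection{The Lower Bound}

On $|x|\le T_0$, convexity and \eqref{usmall} give
\[
F(p,\phi)\ge F(q,\phi)+(r+b)\,\psi(1+u)\ge F(q,\phi)-C\lambda^{2/5}(r+b).
\]
Since $\int(r+b)\le2\lambda$, this region contributes at least $\kappa^2/6-C\lambda^{6/5}$.

For the other region, put
\[
f_-(x)=\Big(\frac{(1-\delta)x^2}2-(1+\delta)\ell\Big)^+ ,
\]
which vanishes on $|x|\le T_0$. The inequality $\ln(p/\phi)\le p/\phi-1$ and Young's inequality give
\[
F(p,\phi)\ge p\ln\frac p\phi-p+\phi\ge pf_--\phi(e^{f_-}-1).
\]
Moreover,
\[
\int\phi(e^{f_-}-1)\le\lambda^{1+\delta}\int\phi(x)e^{(1-\delta)x^2/2}dx=\delta^{-1/2}\lambda^{1+\delta}.
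\]
Thus
\begin{equation}\label{low1}
d(W,G)\ge\frac{\kappa^2}6+\E f_-(W)-C\lambda^{1+\delta}.
\end{equation}

The events $\{|\xi_i|\ge T_0\}\cap\{|W^{(i)}|\le\ell^{1/4}\}\cap\cN_i$ are disjoint, and on the $i$th one $W^2\ge(1-\delta)\xi_i^2$. The event $\{|W^{(i)}|\le\ell^{1/4}\}\cap\cN_i$ is independent of $\xi_i$ and has probability at least $1-\ell^{-1/2}-\lambda\ge1-\delta$. It follows that
\[
\E f_-(W)\ge(1-\delta)\sum_i\E\Big(\frac{(1-\delta)^2\xi_i^2}2-(1+\delta)\ell\Big)^+\ge R(1-3\delta)\ge R(1-\eta).
\]
As $\delta>\eta^2/200$, this and \eqref{low1} prove the left inequality in \eqref{main3}.

\subsection{The Upper Bound}

Put $w=p-q1_{|x|\le T}$ and $g=\psi(p/\phi)^+$. The function $w$ is the density of $W$ on $\cG^c\cup\cN^c\cup\{|W|>T\}$. By \eqref{basic}, Lemma \ref{llt} and \eqref{usmall},
\begin{equation}\label{wbound}
\int w\le2\lambda,\qquad w\le C\lambda+b,\qquad p\le(1+\lambda^{2/5})\phi+C\lambda+b .
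\end{equation}

For $|x|\le T$, convexity gives $F(p,\phi)\le F(q,\phi)+wg$. For $|x|>T$ we have $w=p$. There $F(p,\phi)\le p\ln(p/\phi)\le wg$ if $p\ge\phi$. If $p<\phi$, Property \ref{prop} gives
\[
F(p,\phi)\le\phi\ln(1/p)\le K\phi e^{x^2/4},
\]
and the right side has integral $O(\lambda^{9/4})$ over $|x|>T$. By \eqref{mainterm},
\begin{equation}\label{up1}
d(W,G)\le\frac{\kappa^2}6+\int wg+C\lambda^{6/5}.
\end{equation}

Let $f_+(x)=(x^2/2-(1-2\delta)\ell)^+$. For $u\ge1$ we have $\psi(u)\le\min\{2(u-1),\,1+\ln u\}$. Using this and \eqref{wbound}, we bound $g$ on three sets.
\begin{enumerate}
\item If $b\le\lambda$ and $x^2/2\le(1-\delta)\ell$, then $p/\phi\le1+C\lambda^\delta$. So $g\le C\lambda^\delta$.
\item If $b\le\lambda$ and $x^2/2>(1-\delta)\ell$, then $p/\phi\le2+Ce^{x^2/2-\ell}$. So $g\le C+(x^2/2-\ell)^+\le f_+$, once $\delta\ell\ge C$.
\item If $b>\lambda$, then $w\le Cb$ and $g\le C+\ln^+b+x^2/2\le C\ell+\ln^+b+f_+$.
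\end{enumerate}
Together with \eqref{llt2}, these bounds give $\int wg\le\int wf_++C\lambda^{1+\delta}$. Next, since $f_+(x)\le x^2$,
\[
\int wf_+\le\E[f_+(W);\cN^c]+\E[W^2;|W|>T,\ \cN]+T^2\P(\cG^c).
\]
The last two terms are $O(\lambda^2)$ by Lemma \ref{llt}.

For the first term, note that $(y+x)^2/2\le(1+\delta)y^2/2+x^2/\delta$ and $(1+\delta)/(1-3\delta)\le1+\eta$. Hence
\begin{align*}
f_+(y+x)&\le\Big(\frac{(1+\delta)y^2}2-(1-3\delta)\ell\Big)^++\Big(\frac{x^2}\delta-\delta\ell\Big)^+\\
&\le\Big(\frac{(1+\eta)y^2}2-\ell\Big)^++\frac{x^2}{\delta}1_{|x|>\delta\sqrt\ell}.
\end{align*}
Take $y=\xi_i$ and $x=W^{(i)}$. Independence, \eqref{basic} and \eqref{llt3} with $t=\delta\sqrt\ell$ yield
\[
\E[f_+(W);\cN^c]\le\sum_i\E[f_+(W);|\xi_i|>1]\le R(1+\eta)+C\ell\lambda^{1+\delta^2/2}.
\]
Since $\delta^2/2=\eta^2/128>\eta^2/200$, substituting in \eqref{up1} proves the right inequality in \eqref{main3}. This completes the proof of Proposition \ref{key}. \qed

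\subsection{Completion of the Proofs}

With $\eta=1$, Proposition \ref{key} gives
\begin{equation}\label{eta1}
\Big|d(W,G)-\frac{\kappa^2}6\Big|\le\sum_i\E[\xi_i^2;\xi_i^2>\ell]+\lambda^{201/200}.
\end{equation}
By \eqref{basic} it follows that
\begin{equation}\label{2lambda}
d(W,G)\le2\lambda\qquad\text{for small }\lambda .
\end{equation}
If $L_4$ is small, then so is $\lambda$, and the sum in \eqref{eta1} is at most $L_4/\ell\le L_4/\ln(1/L_4)$. Also $|\kappa-\E W^3|\le L_4$, while $|\kappa|$ and $|\E W^3|$ are at most $\sqrt{L_4}$. Hence
\begin{equation}\label{L4}
\Big|d(W,G)-\frac{(\E W^3)^2}6\Big|\le\frac{2L_4}{\ln(1/L_4)}\qquad\text{for small }L_4 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Proposition \ref{propB}, the hypotheses of Proposition \ref{key} hold and $L_4\le MK^2/n$. So \eqref{main1} follows from \eqref{L4} and \eqref{2lambda}. If $\beta<1$, then $C_*n^{1-1/\beta}\le1$ for large $n$.
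\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Since $\sigma_*^4\le2\lambda$, Proposition \ref{propA}(1) applies for small $\lambda$. Now use Proposition \ref{key}, with $K$ replaced by $\max(K,C_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We have $D(X_i)\le D$ and $\KL(G\|Y_i)\le D$. Applying \eqref{event} to the interval $[y-1,y+1]$ gives $\P(|Y_i-y|\le1)\ge\exp(-Ce^{y^2})$. So Assumption \ref{ass2} holds with $K=K(D)$ and with $A,A'$ containing all indices. The same is true for the normalized sum of any subfamily.

For small $\lambda$ the theorem is \eqref{2lambda}. It therefore suffices to show that $d(W,G)\le C$ in all cases. The Shannon--Stam inequality $h(\sum\sigma_iY_i)\ge\sum\sigma_i^2h(Y_i)$ \cite{Stam,DCT} gives $D(W)\le D$. It remains to bound $\KL(G\|W)$.

Order the summands so that $\sigma_1\ge\sigma_2\ge\cdots$, and put $t_k=\sum_{i>k}\sigma_i^2$. Take $\bar\sigma$ and $C_1$ from Proposition \ref{propA}, and fix $k_0$ with $(1-\bar\sigma^2)^{k_0}\le(8C_1)^{-2}$. If $n\le k_0$, then \eqref{dp} gives $\KL(G\|W)\le k_0D$. So let $n>k_0$.

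\emph{Case 1: $\sigma_{k+1}^2\le\bar\sigma^2t_k$ for some $0\le k<k_0$.} By Proposition \ref{propA}(1), the density of $S=t_k^{-1/2}\sum_{i>k}\xi_i$ has Property \ref{prop}. Thus $\KL(G\|S)\le C_1\int\phi e^{x^2/4}\le C$, and \eqref{dp} gives $\KL(G\|W)\le k_0D+C$.

\emph{Case 2: there is no such $k$.} Then $t_{k+1}\le(1-\bar\sigma^2)t_k$ for all $k<k_0$, so $\epsilon:=\sqrt{t_{k_0}}\le1/(8C_1)$. Write
\[
W=aZ+\epsilon S,\qquad a=\sqrt{1-\epsilon^2},
\]
where $Z$ and $S$ are the normalized sums over $i\le k_0$ and $i>k_0$. Let $\zeta$ be the density of $Z$, and put $\Theta=\ln^+(1/\zeta)$. By \eqref{dp} and $\ln^+\zeta\le\zeta$,
\begin{equation}\label{Theta}
\int\phi\,\Theta\le\KL(G\|Z)+h(G)+1\le C .
\end{equation}

For an integer $j\ge0$, define
\[
y_j=\frac{(1-a)(j+1)}\epsilon+C_1,\qquad \cE_j=\{|S-y_j|\le C_1\}.
\]
Since $1-a\le\epsilon^2$, we have $C_1y_j^2\le(j+1)^2/4+2C_1^3$. Proposition \ref{propA}(2) then gives
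\[
\ln\frac1{\P(\cE_j)}\le Ce^{(j+1)^2/4}.
\]
Let $x\in[j,j+1]$ and $z=(x-\epsilon S)/a$. On $\cE_j$,
\[
0\le x-z=\frac{\epsilon S-(1-a)x}a\le\frac{1-a+2C_1\epsilon}a\le1,
\]
and hence $\phi(x)\le2\phi(z)$. As $p(x)=a^{-1}\E\zeta(z)$, Jensen's inequality gives
\[
\ln^+\frac1{p(x)}\le\ln\frac1{\P(\cE_j)}+\E[\Theta(z)\mid\cE_j].
\]
Multiply by $\phi(x)$ and integrate, changing the variable from $x$ to $z$ for fixed $S$. We obtain
\[
\int_j^{j+1}\phi\ln^+\frac1p\le C\phi(j)e^{(j+1)^2/4}+2\int_{j-1}^{j+1}\phi\,\Theta .
\]
By \eqref{Theta}, the sum over $j\ge0$ is at most $C$. The same argument applies to $-W$. Therefore $\KL(G\|W)\le\int\phi\ln^+(1/p)\le C$.
\end{proof}

\section{Some Remarks on Optimality}\label{sec4}

\subsection{The Rate, the Remainder and the Moment Condition}

For i.i.d.\ summands with variance one that satisfy Assumption \ref{ass1}, Theorem \ref{thm1} gives $n\,d(W_n,G)\to(\E X_1^3)^2/6$. So the rate $1/n$ cannot be improved in general. The constant is twice the one in \eqref{bcg}.

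For the remainder and the moment order, we use a Gaussian mixture; compare \cite[Theorem 1.3]{BCG13}. Fix $2<s\le4$ and put $a=4\sqrt{n\ln n}$. Let the $X_i$ be independent copies of $G+Z$, where $Z$ is independent of $G$, takes each of the values $\pm a$ with probability $a^{-s}/2$, and vanishes otherwise.

Then $\E|X_i|^s\le C$ and $h(X_i)\ge h(G)$, and the density of $X_i$ is at least $\phi/2$. So Assumption \ref{ass2} holds with a fixed $K$. For $s=4$, Assumption \ref{ass1} also holds with a fixed $M$ and $m=n$. By symmetry $\kappa=\E W_n^3=0$. Also $B_n\sim n$, and \eqref{basic} gives $1/(2n)\le\lambda\le L_s\le Cn^{1-s/2}$. Since $\P(|X_i|\ge a)\ge a^{-s}/2$, for large $n$ we have
\[
R(1/2)\ge\frac{n}{2a^{s}}\Big(\frac{a^2}{4B_n}-\ln(2n)\Big)\ge c\,(n\ln n)^{1-s/2}.
\]
Theorem \ref{thm3} with $\eta=1/2$ yields $d(W_n,G)\ge c(n\ln n)^{1-s/2}$ for large $n$.

Taking $s=4$ shows that the remainder in \eqref{main1} is optimal among bounds that hold uniformly under Assumption \ref{ass1}. Taking $s<4$ shows that a uniform bound $C/n$ fails if (i) is replaced by a bound on a lower moment.

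\subsection{The Number of Summands with a Lower Bound}

\begin{proposition}
Let $\beta\ge1$. Let $X_1,\dots,X_m$ have density proportional to $\exp(-e^{10|y|^\beta})$, and let the other $n-m$ summands be uniform on $[-1,1]$. Then (i)--(iii) of Assumption \ref{ass1} hold with $M=M(\beta)$, and:
\begin{enumerate}
\item[(1)] if $1\le\beta\le2$ and $1\le m\le n^{1-1/\beta}$, then $\KL(G\|W_n)\to\infty$;
\item[(2)] if $\beta>2$, then $\KL(G\|W_n)=\infty$ for all $n\ge m\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Conditions (i)--(iii) are immediate. For $t\ge1$ we have $\P(X_1>t)\le C\exp(-e^{10t^\beta})$. If $\sum_iX_i>n+mt$, then one of $X_1,\dots,X_m$ exceeds $t$. So \eqref{event} gives
\[
\KL(G\|W_n)\ge\P\Big(G>\frac{n+mt}{\sqrt{B_n}}\Big)\big(e^{10t^\beta}-\ln(Cm)\big)-\ln2 .
\]
For (2), let $t\to\infty$. For (1), take $t=n/m$, so that $t^\beta\ge n$. For large $n$ we have $B_n\ge(n-m)/3\ge n/4$. The Gaussian probability is then at least $\P(G>4\sqrt n)\ge e^{-9n}$, and the right side tends to infinity.
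\end{proof}

Thus the condition $m\ge C_*n^{1-1/\beta}$ in Theorem \ref{thm1} has the right order for $1\le\beta\le2$. In particular, one summand is enough for $\beta<1$, but not in general for $\beta=1$.

\appendix
\section{The Assumptions Imply Property \ref{prop}}\label{app}

We split $W=U+V$. The part $U$ supplies a density that is bounded below on a short interval. The part $V$ is moved to the required position by a change of measure, as in the usual proof of large deviation lower bounds.

\begin{lemma}\label{anchor}
Let Assumption \ref{ass2}(a) hold. There is $a_0=a_0(K)>0$ such that the following holds for small $\sigma_*$. Let $U$ be as in Lemma \ref{smooth} and $V=W-U$. If
\begin{equation}\label{window}
\P(|V-x|\le a_0)\ge\exp\big(-K'e^{x^2/8}\big)\qquad\text{for all }x\in\R,
\end{equation}
then Property \ref{prop} holds with the constant $eK'+\ln16$.
\end{lemma}

\begin{proof}
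Let $u$ be the density of $U$ on $\cG$. By Chebyshev's inequality and \eqref{bad}, $\int_{-2}^2u\ge1/2$. So $u(x_0)\ge1/8$ for some $|x_0|\le2$. By \eqref{inv} and \eqref{fourier} with $\theta=0$,
\[
|u(x)-u(x_0)|\le\tau^2|x-x_0|+C\big(e^{-c\tau^2}+e^{-c/\sigma_*^2}\big).
\]
Choose $\tau$ large, and then $a_0$ and $\sigma_*$ small, so that $u\ge1/16$ on $[x_0-a_0,x_0+a_0]$. Since $U$ and $V$ are independent,
\[
p(x)\ge\frac1{16}\,\P\big(|V-(x-x_0)|\le a_0\big)\qquad\text{for almost every }x .
\]
Finally, $(x-x_0)^2/8\le x^2/4+1$.
\end{proof}

Suppose that we replace the laws of the summands of $V$ by new laws, keeping them independent. Suppose that under the new laws $V$ has mean $x$ and variance at most $a^2/2$. Let $\Gamma$ be the \emph{cost}, that is, the sum of $\KL(\text{new law}\,\|\,\text{old law})$ over the summands. Chebyshev's inequality and \eqref{event} give
\begin{equation}\label{change}
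\P(|V-x|\le a)\ge e^{-2\Gamma-2}.
\end{equation}
We use two ways of giving a variable $Y$ a new mean $\mu$.

\medskip
\noindent\textbf{Small shift.} Let $\E Y=0$, $\E Y^2=1$, $\E|Y|\ge c_0$ and $|\mu|\le c_0/2$. Multiply the law of $Y$ by
\[
1+\frac{\mu}{\E|Y|}\big(\operatorname{sgn}y-\E\operatorname{sgn}Y\big)\in[0,2].
\]
The new law has mean $\mu$ and variance at most $2$. Its cost is at most its $\chi^2$-divergence from the old law, which is at most $\mu^2/c_0^2$.

Under Assumption \ref{ass2} there is $c_0=c_0(K)>0$ with $\E|Y_i|\ge c_0$ for $i\in A\cup A'$. For $i\in A$ this follows from the maximum entropy bound $h(Y_i)\le\ln(2e\E|Y_i|)$, using (a) alone. For $i\in A'$ it follows from (b) with $y=K+1$.

\medskip
\noindent\textbf{Large shift.} Let $\P(|Y-y|\le K)\ge e^{-\vartheta(|y|)}$ for all $y$, with $\vartheta$ nondecreasing. Condition $Y$ on $[\mu-2K,\mu]$, and also on $[\mu,\mu+2K]$. Some mixture of these two laws has mean $\mu$. Its variance is at most $4K^2$. By convexity of the KL-divergence, its cost is at most $\vartheta(|\mu|+K)$.

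\begin{proof}[Proof of Proposition \ref{propA}]
Let $I\subset A'$ be nonempty, $V=\sum_{i\in I}\xi_i$ and $v=\sum_{i\in I}\sigma_i^2$. Give $Y_i$ the mean $\mu_i=x\sigma_i/v$. Use the small shift if $|\mu_i|\le c_0/2$ and the large shift otherwise. In both cases the variance is at most $4K^2$, and the cost is at most $C\mu_i^2e^{2K\mu_i^2}$. Since $\sum\sigma_i\mu_i=x$ and $\sum\mu_i^2=x^2/v$, \eqref{change} gives
\begin{equation}\label{generalwindow}
-\ln\P\big(|V-x|\le3K\sqrt v\big)\le2+C\,\frac{x^2}v\exp\Big(\frac{2K\sigma_*^2x^2}{v^2}\Big).
\end{equation}
Taking $I=\{1,\dots,n\}$ proves (2).

For (1), put $v_0=\min\{a_0^2/(18K^2),\,1/(4K)\}$. If $\sigma_*^2\le v_0$, we can choose $I\subset A'$ with $v_0\le v\le2v_0$. Then $\sum_{i\in A\setminus I}\sigma_i^2\ge1/(2K)$ and $3K\sqrt v\le a_0$. If also $2K\sigma_*^2/v_0^2\le1/16$, then \eqref{generalwindow} implies \eqref{window} with $K'=K'(K)$. Now apply Lemma \ref{anchor}.
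\end{proof}

\begin{proof}[Proof of Proposition \ref{propB}]
Every variance is at most $\sqrt M$. Let $A$ be the set of indices in (ii). For $i\in A$,
\[
\V(X_i)\ge\frac{e^{-2M}}{2\pi e},\qquad D(X_i)\le M+\frac12\ln\big(2\pi e\sqrt M\big).
\]
Hence, for some $K=K(M)$, Assumption \ref{ass2}(a) holds, $n/K\le B_n\le\sqrt M\,n$, and $\sigma_*\le K/\sqrt n$. Put
\[
v_0=\min\Big\{\frac{a_0^2}{16},\ \frac1{8K}\Big\},\qquad c_1=\frac{c_0v_0}{2K}.
\]
These numbers depend only on $M$. Choose $C_*$ so large that
\begin{equation}\label{Cstar}
M^{\beta/4}C_*^{-\beta}c_1^{\beta-2}\le\frac1{32M}.
\end{equation}

Let $I'$ be a set of exactly $m'=\lceil C_*n^{1-1/\beta}\rceil$ indices satisfying (iii). Since $\beta\le2$, we have $m'/n\to0$, and so $\sum_{i\in I'}\sigma_i^2\to0$. For large $n$, choose $I\subset A\setminus I'$ with $v=\sum_{i\in I}\sigma_i^2\in[v_0,2v_0]$. Put $V=\sum_{i\in I\cup I'}\xi_i$. For large $n$, the variable $U=W-V$ is as in Lemma \ref{smooth}. We verify \eqref{window} in two ranges.

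If $|x|\le c_1\sqrt n$, apply the small shift to $Y_i$, $i\in I$, with $\mu_i=x\sigma_i/v$, and leave the other summands unchanged. This is allowed because $|\mu_i|\le c_0/2$. The cost is $\Gamma\le x^2/(c_0^2v_0)$.

If $|x|>c_1\sqrt n$, apply the large shift, with $M$ in place of $K$, to $X_i$, $i\in I'$, with $\mu=x\sqrt{B_n}/m'$. Leave the other summands unchanged. By \eqref{Cstar} and $\sqrt n\le|x|/c_1$,
\[
|\mu|^\beta\le M^{\beta/4}C_*^{-\beta}|x|^\beta n^{1-\beta/2}\le\frac{x^2}{32M}.
\]
We also have $(|\mu|+M)^\beta\le2|\mu|^\beta+2M^\beta$ and $m'\le n\le x^2/c_1^2$. Therefore
\[
\Gamma\le m'M\exp\big(M(|\mu|+M)^\beta\big)\le Cx^2e^{x^2/16}\le Ce^{x^2/8}.
\]

In both ranges, $V$ has new mean $x$ and new variance at most $4v_0+Cm'/n$. This is at most $a_0^2/2$ for large $n$. So \eqref{change} gives \eqref{window}. Applying Lemma \ref{anchor} and enlarging $K$ completes the proof.
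\end{proof}

\end{document}
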